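\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\medskip}
\newcommand{\claim}[2]{\medskip\noindent{\bf Claim #1.} {\em #2}\smallskip}
\newcommand{\kn}{\mathit{Kn}}

\title{\bf On the Computational Complexity of Consistent Answers to Selection Queries under Ascending Order Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify all finite sets of functional dependencies and ascending order dependencies, lexicographic and pointwise, by the data complexity of consistent answers to selection queries (existential queries with one relational literal). If a set satisfies a decidable condition, called tameness, then all such queries are in PTIME, and so is finding a repair of minimum weight. Otherwise finding such a repair is NP-hard and, provided that some attribute is unconstrained, one fixed selection query is co-NP-complete. Three fixed graphs account for all the hard cases. Under the same proviso we determine when all selection queries have first-order rewritings.
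\end{abstract}

\section{Introduction}

Many rules about numeric data say that one quantity does not decrease when another grows. Tax grows with salary, and invoice numbers grow with dates. Such rules are called {\em order dependencies} \cite{GH83,Ng01,SGG12}. A table that violates them can still be queried in the manner of Arenas, Bertossi and Chomicki \cite{ABC99}. Its {\em repairs} are its maximal consistent subsets, and an answer is {\em consistent} if it holds in all of them.

\begin{example}\label{ex:tax}
Suppose that tax must be a nondecreasing function of salary.
\begin{center}\rm
\begin{tabular}{|lrr|}\hline
{\it Name}&{\it Salary}&{\it Tax}\\\hline
Ames&40&7\\ Boyd&50&5\\ Cole&60&9\\ Dunn&70&6\\\hline
\end{tabular}
\end{center}
The repairs are {\rm \{Ames, Cole\}}, {\rm \{Boyd, Cole\}} and {\rm \{Boyd, Dunn\}}. No tuple lies in all three, yet it is consistently true that somebody earns at least $60$.
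\end{example}

The query in this example has one relational literal and a condition on its values. We call such queries {\em selection queries}. Chomicki and Marcinkowski \cite{CM02} studied how the complexity of consistent answers depends on the constraints, including denial constraints that compare numbers. They proved that selection queries are first-order rewritable under one functional dependency (FD). They also gave a pair of keys, and a denial constraint on three tuples, for which a selection query is co-NP-complete.

This paper finds the exact boundary for arbitrary sets of FDs and ascending order dependencies (Theorem~\ref{th:main}). Order creates tractable cases that have no first-order rewriting, such as Example~\ref{ex:tax}. It also creates two new sources of hardness.

\begin{example}\label{ex:hard}
Each of the following makes a selection query on one further attribute co-NP-complete.
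\begin{enumerate}
\item $A\to B$ and $B\to A$.
\item $C$ is a nondecreasing function of $A$ and $B$. This is a single denial constraint on two tuples.
\item $A$ and $B$ never rank two tuples in opposite ways, $AC\to B$, and $BC\to A$.
\end{enumerate}
\end{example}

The first case is essentially that of \cite{CM02}. Each of the three cases yields an infinite graph of conflicts. We prove that every set of dependencies either reproduces all finite parts of one of these graphs, or admits a polynomial algorithm for repairs of minimum weight.

The closest earlier result is due to Fan and Koutris \cite{FK22}, who classified the minimum-weight repair problem for FDs. The tractable sets are those equivalent to FDs whose left-hand sides form a chain, a condition that Livshits, Kimelfeld and Wijsen \cite{LKW21} had found for counting repairs. Our classification extends that of \cite{FK22}. Largest consistent subsets under FDs are classified in \cite{LKR20}, and queries with joins under keys are treated in \cite{KW17,KW20}. In all of these works the constraints test only equality. We know of no earlier classification for order dependencies.

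Our lower bounds use tuple-by-tuple embeddings of conflict graphs, as \cite{LKR20,LKW21} do. The algorithm guesses a few tuples of a repair, deletes their neighbors, and treats the remaining components separately. This idea is familiar from independent domination in permutation graphs and asteroidal triple-free graphs \cite{FaKe85,BKKM99}. Most of the work goes into showing that a guess of bounded size always suffices.

\section{Basic Notions}

We fix a relation schema $R$ with a set $U$ of $k$ attributes. Values are rational numbers. (Attributes that are only tested for equality can be coded by numbers.) An {\em instance} is a finite set of tuples.

\begin{definition}
Let $Z,X\subseteq U$ and $A,B\in U$. An {\em order dependency} (OD) is a denial constraint of one of the following forms, where $t,s$ range over the instance:
\[
\begin{array}{ll}
Z:X\rightsquigarrow B\qquad & t[Z]=s[Z]\ \wedge\ \bigwedge_{C\in X}t[C]\le s[C]\ \Rightarrow\ t[B]\le s[B],\\[1mm]
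Z:A\sim B & t[Z]=s[Z]\ \wedge\ t[A]<s[A]\ \Rightarrow\ t[B]\le s[B].
\end{array}
\]
We omit $Z$ when it is empty.
\end{definition}

With $X=\emptyset$ the first form is the FD $Z\to B$. With $Z=\emptyset$ it is a pointwise ordered FD \cite{Ng01}. Every ascending lexicographic dependency (``sorting by one list of attributes also sorts by another'') is equivalent to a finite set of FDs and ODs of the second form \cite[Theorem 5]{SGGKS17}. We do not treat constraints that compare different attributes with each other, or that use one attribute in both ascending and descending order.

Fix a finite set $F$ of ODs. Two tuples {\em conflict} if together they violate $F$. The repairs of an instance $r$ are the maximal independent sets of its conflict graph. A {\em selection query} is a sentence $Q\equiv\exists t\,[R(t)\wedge\phi(t)]$, where $\phi$ is a Boolean combination of comparisons among constants and the values of $t$. As in \cite{CM02}, $D_{F,Q}$ is the set of instances all of whose repairs satisfy $Q$. It is in co-NP, since a repair can be guessed and checked.

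A {\em pattern} is a vector in $\{-,0,+\}^U$. The pattern $\sigma(t,s)$ of two tuples lists the signs of $s-t$, and it determines whether they conflict. Accordingly, each pattern is either a {\em conflict} or {\em compatible}, and both classes are closed under negation. A pattern {\em vanishes} on a set of attributes if all its entries there are $0$. It is {\em uniform} on the set if they are all $+$ or all $-$. It is {\em mixed} on the set if they are all nonzero and both signs occur. A set $Z\subseteq U$ is {\em closed} if it is the exact set of zeros of some compatible pattern.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] Every conflict $\delta$ has a {\em core} with the following properties. It consists of one attribute, or of two attributes at which $\delta$ has opposite signs. Setting any entries outside the core to $0$ leaves a conflict. For each $B$ in the core, the pattern that has the zeros of $\delta$, is $-$ at $B$ and is $+$ elsewhere is a conflict.
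\item[(b)] $Z$ is closed iff the pattern that is $0$ on $Z$ and $+$ elsewhere is compatible. Intersections of closed sets are closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\{B\}$ if $\delta$ violates a dependency $Y:X\rightsquigarrow B$, and $\{A,B\}$ if it violates a dependency $Y:A\sim B$. The modified patterns violate the same dependency.

(b) Associate with each $Y:X\rightsquigarrow B$ in $F$ the FD $YX\to B$, which it implies. A closed set is closed under these FDs. Conversely, let $Z$ be closed under them. The stated pattern and its negation have no two opposite signs. So they could only violate some $Y:X\rightsquigarrow B$, and this would need $YX\subseteq Z$ and $B\notin Z$. Hence the closed sets are exactly those closed under the associated FDs.
\end{proof}

\section{Data Complexity of Consistent Query Answers}

The classification depends on what the conflicts look like among tuples that agree on a set $Z$.

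\begin{definition}
A set $Z$ is {\em active} if it is closed and some conflict vanishes on it. An active set $Z$ is
\begin{itemize}
\item {\em split} if there is an attribute $A\notin Z$ such that every conflict vanishing on $Z$ is $0$ at $A$; then $J(Z)$ is the set of all such attributes;
\item {\em ordered} if there is a set $J(Z)\subseteq U-Z$ with at least two elements such that, among the patterns vanishing on $Z$, those uniform on $J(Z)$ are compatible and those mixed on $J(Z)$ are conflicts.
\end{itemize}
\end{definition}

For an ordered $Z$, an attribute $A\notin Z$ belongs to $J(Z)$ iff the pattern that is $0$ on $Z$, $-$ at $A$ and $+$ elsewhere is a conflict. So $J(Z)$ is unique, and $Z$ is not also split. If $Z$ is split or ordered, the definition gives two facts.
\begin{enumerate}
\item[(F1)] A pattern that vanishes on $Z$ and is uniform on $J(Z)$ is compatible.
\item[(F2)] Every $Y\supseteq Z$ disjoint from $J(Z)$ is closed. If $Z$ is ordered, then $Y$ is ordered and $J(Y)=J(Z)$. If $Z$ is split and $Y$ is active, then $Y$ is split.
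\end{enumerate}

\begin{definition}
Two sets $Z,Z'$, each split or ordered, are {\em transversal} if $J(Z)\cup J(Z')$ is disjoint from $Z\cup Z'$. They form a {\em turn} if, in addition, $Z\cap Z'$ is ordered and $I=J(Z\cap Z')$ meets both $Z$ and $Z'$. The side $Z$ of the turn is {\em open} if some conflict vanishes on $Z$ and is $+$ throughout $I-Z$. Openness of $Z'$ is defined symmetrically. The set $F$ is {\em tame} if
\begin{enumerate}
\item[\rm(T1)] every active set is split or ordered, and
\item[\rm(T2)] no turn has both sides open.
\end{enumerate}
\end{definition}

Tameness can be decided by inspecting the $3^k$ patterns.

\begin{theorem}\label{th:main}
Let $F$ be a finite set of ODs.
\begin{enumerate}
\item If $F$ is tame, then $D_{F,Q}$ is in PTIME for every selection query $Q$. If moreover no set is ordered, then $D_{F,Q}$ is first-order definable.
\item Suppose that an attribute $M$ does not occur in $F$, and let $Q_0\equiv\exists t\,[R(t)\wedge t[M]=1]$. If $F$ is not tame, then $D_{F,Q_0}$ is co-NP-complete. If some set is ordered, then $D_{F,Q_0}$ is not first-order definable.
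\end{enumerate}
\end{theorem}

\begin{example}
The first two sets of Example~\ref{ex:hard} violate {\rm(T1)} at $Z=\emptyset$. The third satisfies {\rm(T1)}, but $\{A\},\{B\}$ is a turn with both sides open. The set
\[\{A\sim C,\quad B\sim C,\quad CD:A\sim B,\quad ABD\to C\}\]
over $ABCD$ is tame. Its only turn is $\{C\},\{A,B\}$, and the side $\{C\}$ is not open.
\end{example}

We first record two consequences of (T1).

\begin{lemma}\label{l:meet}
Assume {\rm(T1)}, and let $Z,Z'$ be transversal. Then $Z\cap Z'$ is active, and $I=J(Z\cap Z')$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $I\subseteq J(Z)\cap J(Z')$;
\item[(ii)] $Z,Z'$ is a turn and $I\subseteq Z\cup Z'$.
\end{enumerate}
In particular, (ii) holds for every turn.
\end{lemma}

\begin{proof}
The intersection is active by Lemma~\ref{l:basic}(b). Suppose that it is split, and let $A\in I$. Every conflict vanishing on $Z$ is $0$ at $A$, so $A\in Z\cup J(Z)$. Likewise $A\in Z'\cup J(Z')$. Since $A\notin Z\cap Z'$, transversality gives $A\in J(Z)\cap J(Z')$.

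Suppose that it is ordered. If $I$ misses $Z$, then $J(Z)=I$ by (F2). So $I$ misses $Z'$ too, and $J(Z')=I$. The same holds with $Z$ and $Z'$ exchanged. In the remaining case we have a turn. Let $\sigma$ be $0$ on $Z\cap Z'$, $+$ on the rest of $Z\cup Z'$, and $-$ elsewhere. If $\sigma$ were a conflict, its core would miss one of $Z-Z'$ and $Z'-Z$, say the former. Setting $Z-Z'$ to $0$ would give a conflict that vanishes on $Z$ and is $-$ on $J(Z)$, contrary to (F1). So $\sigma$ is compatible, and hence uniform on $I$. As $I$ meets $Z$, we get $I\subseteq Z\cup Z'$.
\end{proof}

\begin{lemma}\label{l:rigid}
Assume {\rm(T1)}. Let $Z,Z'$ be a turn whose side $Z$ is not open, and let $I=J(Z\cap Z')$. Let the tuples $u,u',a$ agree on $Z$, and let $u[A]=u'[A]\ne a[A]$ for all $A\in I-Z$. If $u$ conflicts with both $u'$ and $a$, then $u'$ conflicts with $a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:meet}, $J(Z)$ misses $I$. If $Z$ were ordered, a pattern that is $0$ on $Z$, mixed on $J(Z)$ and $+$ elsewhere would make the side open. So $Z$ is split. Put $Y=Z\cup J(Z)$. The pattern that is $0$ on $Y$ and $+$ elsewhere is compatible, because the side is not open. The conflicts vanishing on $Y$ are exactly those vanishing on $Z$. Hence $Y$ is active and not split, so it is ordered.

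We have $J(Y)\subseteq I-Z$. Otherwise the pattern that is $0$ on $Y$, $-$ at one attribute of $J(Y)$ outside $I-Z$, and $+$ elsewhere would make the side open. The two given conflicts vanish on $Z$, so $u,u',a$ agree on $Y$. The conflict $\sigma(u,a)$ has no zero on $J(Y)$, so it is mixed there. The pattern $\sigma(u',a)$ coincides with it on $J(Y)$, and is therefore a conflict.
\end{proof}

\subsection{Positive results}

We solve a more general problem. Its input is an instance $r$ in which some tuples are {\em allowed} and carry rational weights. A {\em solution} is a repair of $r$ that consists of allowed tuples. Equivalently, it is a consistent set $K$ of allowed tuples such that every tuple of $r-K$ conflicts with a tuple of $K$.

\begin{theorem}\label{th:alg}
For each tame $F$ there is a polynomial algorithm that finds a solution of minimum weight or reports that there is none.
\end{theorem}

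The PTIME bound of Theorem~\ref{th:main} follows by allowing exactly the tuples that falsify $\phi$.

We begin with what the algorithm guesses. For a finite set $P$ of values, two tuples lie in the same {\em $P$-cell} if, in each attribute, they compare in the same way with every element of $P$. There are at most $(2|P|+1)^k$ cells.

\begin{definition}
Let $P_0$ be a set of at most $k+1$ values. A {\em sketch} of depth $N$ over $P_0$ is a sequence $S=(S_0,\ldots,S_N)$ of sets of allowed tuples, with consistent union, in which $S_n$ has at most $2k$ tuples in each $P_n$-cell. Here $P_{n+1}$ consists of $P_n$ and all values occurring in $S_n$. A tuple $u$ {\em fits} $S$ if for every $n\le N$ and every attribute $A$ there are $t,t'\in S_n$ in the $P_n$-cell of $u$ with $t[A]\le u[A]\le t'[A]$.
\end{definition}

The sizes of $P_n$ and $S_n$ are bounded in terms of $k$ and $n$. So for fixed $N$ there are polynomially many sketches over $P_0$. Every solution $K$ has {\em its own} sketch: form $S_n$ by choosing, in each $P_n$-cell that meets $K$ and for each attribute, a least and a greatest tuple of $K$. All tuples of $K$ fit this sketch.

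A sketch $S$ determines a graph $G_S$ in three steps.
\begin{enumerate}
\item Delete from $r$ the tuples that conflict with a tuple of the sketch. Call a surviving tuple a {\em candidate} if it is allowed and fits $S$, and a {\em demand} otherwise.
\item Delete a demand $w$ if it conflicts with some candidate $u$ such that every candidate conflicting with $u$ also conflicts with $w$.
\item Join two remaining tuples if they conflict and at least one of them is a candidate.
\end{enumerate}
We regard each component of $G_S$ as an input whose allowed tuples are its candidates.

\begin{lemma}\label{l:product}
If one solution is chosen for each component of $G_S$, their union is a solution of $r$. Every solution of $r$ arises in this way from its own sketch.
\end{lemma}

\begin{proof}
The union $K$ is consistent, because conflicting candidates are adjacent. If $w$ was deleted in step 2 on account of $u$, then $K$ contains $u$ or a candidate conflicting with $u$, and either one conflicts with $w$. Thus every survivor of step 1 is in $K$ or conflicts with a tuple of $K$. The tuples of the sketch survive step 1 and conflict with no survivor, so they are in $K$. Each tuple deleted in step 1 conflicts with one of them.

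For the second assertion, all tuples of the solution are candidates, and every other vertex is adjacent to one of them.
\end{proof}

The next lemma says that a sketch of constant depth breaks the instance apart. Let $|r|\ge2$, and let $Z_0\ne U$ be the set of attributes on which $r$ is constant. A subset of $r$ is {\em thin} if it is constant on some attribute outside $Z_0$. For a value $c$, a {\em sketch at $c$} is a sketch over the set consisting of $c$ and the values of $r$ on $Z_0$.

\begin{lemma}\label{l:sep}
For each tame $F$ there is a number $N$ such that the following holds for all $r$ and $c$ as above and every sketch $S$ of depth $N$ at $c$. If a component $\Gamma$ of $G_S$ is not thin, then $Z_0$ is ordered, and for each $A\in J(Z_0)$ the $A$-values of $\Gamma$ are all smaller than $c$ or all greater than $c$.
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for every $N$. Form the ultraproduct of these counterexamples over a nonprincipal ultrafilter. Almost all factors have the same $Z_0$. We obtain a graph of candidates and demands whose values lie in a linear order, together with finite sets $S_n$ and $P_n$ for all natural numbers $n$. By \L o\'s's theorem:
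\begin{itemize}
\item every candidate satisfies the fitting condition for every $n$;
\item no vertex conflicts with a tuple of any $S_n$;
\item if a demand $w$ is adjacent to a candidate $u$, then some candidate conflicts with $u$ but not with $w$.
\end{itemize}
All sets of vertices below are {\em internal}, that is, ultraproducts of sets of vertices of the factors. Such a set is {\em connected} if it is connected in almost all factors. We may thus remove a leaf of a spanning tree, or choose a minimal set with a property that is checked factor by factor.

Call a value {\em known} if it lies in $\bigcup_nP_n$. Let $\kn(v)$ be the set of attributes in which the vertex $v$ has a known value. For a nonempty set $\Delta$ of vertices, let $Z(\Delta)$ be the set of attributes on which $\Delta$ is constant with a known value. Being known is not a property checked factor by factor. However, once $v$ is fixed, $\kn(v)$ is a fixed subset of $U$, and for $\Delta\ni v$ we have
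\begin{equation}\label{eq:z}
Z(\Delta)=\{A\in\kn(v):\Delta\mbox{ is constant on }A\}.
\end{equation}
So, among sets containing $v$, any condition on $Z(\Delta)$ is checked factor by factor.

\claim{1}{Let $u$ be a candidate, $w$ a vertex, and $Z=Z(\{u,w\})$. Then $Z$ is closed. Suppose that $Z$ is ordered and that, for some $A\in J(Z)$, a known value $p$ lies between $u[A]$ and $w[A]$, endpoints included. Then $\sigma(u,w)$ is uniform on $J(Z)$.}

Choose $n$ so that $P_n$ contains all known values of $u$ and $w$, and also $p$ if it is given. Let $t\in S_n$ be any tuple in the $P_n$-cell of $u$. If $t[B]=w[B]$, then this value is known, so it lies in $P_n$ and equals $u[B]$. Conversely, $t$ agrees with $u$ and $w$ on $Z$. So the compatible pattern $\sigma(t,w)$ has zero set exactly $Z$, and $Z$ is closed.

For the second part, assume by symmetry that $u[A]\le p\le w[A]$. Then $t[A]\le p$, so $\sigma(t,w)$ is $+$ at $A$, and hence on all of $J(Z)$. For each $B\in J(Z)$ we can choose $t$ with $u[B]\le t[B]$. This gives $u[B]<w[B]$ and proves the claim.

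\medskip
Call a connected set $\Delta$ with at least two vertices {\em regular} if $Z(\Delta)$ is active and no vertex of $\Delta$ has a known value in an attribute of $J(Z(\Delta))$. Our aim is to show that every connected set with at least two vertices is regular. We start with three observations.

First, if $Z(\Delta)$ is split, then the ends of every edge of $\Delta$ agree on $J(Z(\Delta))$. So $\Delta$ is constant on these attributes. The values are not known, since the attributes lie outside $Z(\Delta)$. Thus $\Delta$ is regular.

Second, every edge is regular. Its set $Z$ is active by Claim 1. If $Z$ is ordered, a known value in $J(Z)$ would make the two ends compatible, by Claim 1 and (F1).

Third, if $\Delta$ is regular, so is every connected $D\subseteq\Delta$ with at least two vertices. Indeed, $Z(D)$ contains $Z(\Delta)$ and misses $J(Z(\Delta))$, and $D$ contains a conflicting pair. So (F2) and the first observation apply.

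A {\em bend} $(C,a,b)$ consists of a nonempty connected set $C$ and distinct vertices $a,b\notin C$ such that $C\cup\{a\}$ and $C\cup\{b\}$ are regular but $C\cup\{a,b\}$ is not.

\claim{2}{If $\Delta$ is regular, $b$ has a neighbor in $\Delta$, and $\Delta\cup\{b\}$ is not regular, then there is a bend $(C,a,b)$.}

Let $v\in\Delta$ be adjacent to $b$, and consider connected sets $D$ with $v\in D\subseteq\Delta$. If $D\ne\{v\}$, then $D$ and $\{v,b\}$ are regular. The sets $Z(D)$ and $Z(\{v,b\})$ lie inside $\kn(v)$ and their $J$-sets lie outside it, so they are transversal. Their intersection is $Z(D\cup\{b\})$. In case (i) of Lemma~\ref{l:meet}, $D\cup\{b\}$ is regular. In case (ii), $J(Z(D\cup\{b\}))\subseteq\kn(v)$, and it is not regular.

So $D\cup\{b\}$ is regular iff $J(Z(D\cup\{b\}))$ misses $\kn(v)$. This also holds for $D=\{v\}$. By (\ref{eq:z}) we can choose a minimal $D$ for which $D\cup\{b\}$ is not regular. Then $D\ne\{v\}$. Let $a\ne v$ be a leaf of a spanning tree of $D$, and put $C=D-\{a\}$. This is the required bend.

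\claim{3}{In a bend $(C,a,b)$, the sets $Z=Z(C\cup\{a\})$ and $Z'=Z(C\cup\{b\})$ form a turn. Let $I=J(Z\cap Z')$. In each attribute of $I-Z$, the set $C\cup\{b\}$ has a constant known value and $a$ has a different value. The symmetric statement holds for $I-Z'$. Both $a$ and $b$ are demands.}

As in Claim 2, $Z$ and $Z'$ are transversal, and $Z\cap Z'=Z(C\cup\{a,b\})$. Case (i) of Lemma~\ref{l:meet} would make $C\cup\{a,b\}$ regular. So we have a turn with $I-Z\subseteq Z'$ and $I-Z'\subseteq Z$, which gives the statements about values.

By (T2) and symmetry, assume that the side $Z$ is not open. Let $u\in C$ be adjacent to $a$. The conflict $\sigma(u,a)$ vanishes on $Z$ and has no zero on $I-Z$, so it is mixed on $I-Z$. Since $b$ agrees with $u$ there, $\sigma(b,a)$ is not uniform on $I$. On the other hand, $a$ and $b$ differ in every attribute of $I$. By (F2), $Z(\{a,b\})$ is ordered with $J$-set $I$, and $b$ has a known value in $I$. If $a$ or $b$ were a candidate, this would contradict Claim 1.

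\claim{4}{There are no bends.}

By Claims 2 and 3, adding an adjacent candidate to a regular set leaves it regular. Let $(C,a,b)$ be a bend. The demand $a$ is adjacent to a candidate $u\in C$. Choose a candidate $u'$ that conflicts with $u$ but not with $a$. Choose $v\in C$ and $v'$ for $b$ in the same way, and put $C^*=C\cup\{u',v'\}$.

The sets $C^*\cup\{a\}$ and $C^*\cup\{b\}$ are regular. Their union is not, since it contains $C\cup\{a,b\}$. So $(C^*,a,b)$ is a bend. By (T2), one side of its turn is not open, say that of $a$. By Claim 3, the tuples $u,u',a$ satisfy the hypotheses of Lemma~\ref{l:rigid}. Hence $u'$ conflicts with $a$, contrary to its choice.

\claim{5}{Every connected set with at least two vertices is regular.}

Otherwise take a counterexample $\Delta$ with $|Z(\Delta)|$ as large as possible. Fix $z\in\Delta$ such that either $Z(\Delta)$ is not active or $J(Z(\Delta))$ meets $\kn(z)$. Using (\ref{eq:z}), replace $\Delta$ by a minimal connected subset that contains $z$, has at least two vertices, and has the same $Z(\Delta)$. It is still not regular, so it has at least three vertices. Remove a leaf $b\ne z$ of a spanning tree. The remaining set has a strictly larger $Z$-set, and so it is regular. Claim 2 now produces a bend, contradicting Claim 4.

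\medskip
Finally, let $\Gamma$ be the ultraproduct of the offending components. It is not thin, so it has at least two vertices and $Z(\Gamma)=Z_0$. By Claim 5 it is regular. If $Z_0$ were split, $\Gamma$ would be constant on $J(Z_0)$, hence thin. So $Z_0$ is ordered.

Let $A\in J(Z_0)$. No vertex of $\Gamma$ has the known value $c$ in $A$. If $\Gamma$ had vertices on both sides of $c$, so would one of its edges $\{u,w\}$. By (F2), $Z(\{u,w\})$ is ordered with $J$-set $J(Z_0)$, so Claim 1 would make $u$ and $w$ compatible. Hence the conclusion of the lemma holds in almost all factors, a contradiction.
\end{proof}

\noindent{\em Proof of Theorem~\ref{th:alg}.}
Inputs with at most one tuple are trivial. For the others we use sketches of the depth $N$ given by Lemma~\ref{l:sep}, and we solve thin components recursively. If $Z_0$ is not ordered, all components are thin. We then try every sketch at an arbitrary value $c$ and return the lightest solution found. This is correct by Lemma~\ref{l:product}.

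Let $Z_0$ be ordered. Fix $A\in J(Z_0)$, and let $c_1<\cdots<c_m$ be the $A$-values in $r$. We build lists ${\cal L}_0=\{\emptyset\},{\cal L}_1,\ldots,{\cal L}_m$ of sets of tuples. The list ${\cal L}_i$ has one set $T$ for each sketch $S$ at $c_i$. This set is the union, over the components $\Gamma$ of $G_S$, of
\begin{itemize}
\item a lightest solution of $\Gamma$, if $\Gamma$ is thin;
\item a lightest solution of $\Gamma$ among the sets $T'\cap\Gamma$ with $T'\in{\cal L}_{i-1}$, if $\Gamma$ is not thin.
\end{itemize}
A component with no such solution contributes nothing. We return a lightest member of ${\cal L}_m$ that is a solution of $r$, if there is one.

Suppose that $r$ has a solution. We show by induction on $i$ that some optimal solution and some member of ${\cal L}_i$ contain the same tuples with $A$-values in $\{c_1,\ldots,c_i\}$. This is vacuous for $i=0$, and for $i=m$ it proves correctness.

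Let $K$ and $T'$ be such a pair for $i-1$. Let $S$ be the sketch of $K$ at $c_i$, and let $T\in{\cal L}_i$ be the set built for $S$. If a component $\Gamma$ is thin, then $T\cap\Gamma$ is a solution of $\Gamma$ no heavier than $K\cap\Gamma$. The same holds if $\Gamma$ is not thin and lies below $c_i$, because then $K\cap\Gamma=T'\cap\Gamma$. Replace $K$ by $T$ on all these components. By Lemma~\ref{l:product} the result is an optimal solution. By Lemma~\ref{l:sep} all other components lie above $c_i$, so it agrees with $T$ up to $c_i$.

Each call makes polynomially many recursive calls, on subsets of $r$ that have more constant attributes. The recursion has depth at most $k$, so the total time is polynomial.\hfill$\Box$

\medskip
The exponent depends only on the schema and $F$. Since Lemma~\ref{l:sep} is proved by compactness, we obtain no explicit bound on it.

\begin{theorem}\label{th:fo}
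If $F$ is tame and no set is ordered, then $D_{F,Q}$ is first-order definable for every selection query $Q\equiv\exists t\,[R(t)\wedge\phi(t)]$.
\end{theorem}

\begin{proof}
For $t\in r$ let $r[Z,t]=\{s\in r:s[Z]=t[Z]\}$. By downward induction on $Z$ we write a formula $\Phi_Z(t)$ saying that every repair of $r[Z,t]$ satisfies $Q$.

If no conflict vanishes on $Z$, take $\exists s\in r[Z,t]\ \phi(s)$. If $Z$ is not closed, then $F$ implies an FD $Z\to B$ with $B\notin Z$. The repairs of $r[Z,t]$ are then the repairs of its classes $r[ZB,s]$, and we take $\forall s\in r[Z,t]\ \Phi_{ZB}(s)$. Otherwise $Z$ is split. For $B\in J(Z)$ the classes $r[ZB,s]$ are repaired independently, and we take $\exists s\in r[Z,t]\ \Phi_{ZB}(s)$. The rewriting is $\exists t\,[R(t)\wedge\Phi_\emptyset(t)]$.
\end{proof}

\subsection{Rook graphs and honeycombs}

All the lower bounds use the following problem, which we call {\em avoidance}. Given a finite graph with some vertices marked, is there a maximal independent set without marked vertices? Equivalently, is there an independent set of unmarked vertices that contains a neighbor of every marked vertex? We call a set of the latter kind a {\em witness}.

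We say that $F$ {\em realizes} a graph on integer vectors if, for every finite set of its vertices, one can compute in polynomial time an isomorphism from the induced subgraph onto the conflict graph of an instance. If $M$ does not occur in $F$, we can then set $M$ to $1$ in the marked tuples and to $0$ in the others. This changes no conflict. (Tuples that become equal had the same neighbors and the same mark, so merging them is harmless.) The resulting instance lies outside $D_{F,Q_0}$ iff there is a witness.

The {\em rook graph} has vertex set $\mathbb Z^2$. The {\em honeycomb} has vertex set $\{x\in\mathbb Z^3:x_1+x_2+x_3\in\{0,1\}\}$. In both, two vertices are adjacent iff they differ in exactly one coordinate.

\begin{lemma}\label{l:rook}
Avoidance is NP-complete for finite induced subgraphs of the rook graph, and also for those of the honeycomb.
\end{lemma}

\begin{proof}
For the rook graph the question is whether a bipartite graph has a maximal matching that avoids given edges. This is the max-$\cal V$-free property, shown NP-complete in \cite[Lemma 1]{CM02}.

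For the honeycomb we reduce from planar satisfiability with clauses of size at most three, where every variable occurs three times and with both signs \cite{DJPSY94}. Build a graph $H$ with two adjacent unmarked vertices $p,\neg p$ for each variable, and a marked vertex for each clause, adjacent to its literals. It is planar and has maximum degree three. It has a witness iff the formula is satisfiable.

Let $uv$ be an edge with $u$ unmarked. Replace it by the path $u,a,m,b,v$ if $v$ is unmarked, and by the path $u,m,b,a,v$ if $v$ is marked. Here $m$ is marked and $a,b$ are not. In the first case $m$ can be given a neighbor in the witness iff $u$ and $v$ are not both chosen. In the second case $a$ can be chosen iff $u$ is, and $b$ serves $m$ otherwise. So the answer is preserved. No two marked vertices become adjacent. We may therefore turn each edge of $H$ into a path of any length congruent to $1$ modulo $3$.

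It remains to find such a subdivision as an induced subgraph of the honeycomb. The map $x\mapsto(x_1-x_2,x_3)$ identifies the honeycomb with the graph on $\mathbb Z^2$ that has all horizontal unit edges, and an edge from $(x,y)$ to $(x,y+1)$ whenever $x+y$ is even. The rows $y\equiv0\pmod4$ and the columns $x\equiv0,1\pmod{12}$ induce a subdivided square grid in which each crossing is stretched into an edge.

Compute a drawing of $H$ in a square grid of polynomial size \cite{Val81}. After refining the grid and adding bends, we may assume that every edge uses a horizontal segment. Transfer the drawing to the subgraph just described, using the stretched edge at a crossing only when it is needed. Since all degrees are at most three, we get an induced subdivision of $H$. On a horizontal segment in row $y$, and for $x\equiv4$ or $8\pmod{12}$, we may replace the vertex $(x+1,y)$ by $(x,y+1),(x+1,y+1),(x+2,y+1)$. This keeps the subgraph induced and lengthens the path by two. At most two such detours per edge of $H$ give the required residue.
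\end{proof}

\begin{theorem}\label{th:t1}
If {\rm(T1)} fails, then $F$ realizes the rook graph or the honeycomb.
\end{theorem}

\begin{proof}
Let $Z$ be active but neither split nor ordered. A {\em signing} assigns $+$ or $-$ to each attribute in a nonempty subset of $U-Z$. It is {\em safe} if every pattern that extends it and vanishes on $Z$ is compatible. Safety is preserved by negation and by extension. We look for unsafe signings with disjoint domains that form
\begin{itemize}
\item a {\em pair} $\rho_1,\rho_2$ with both $\rho_1\cup\rho_2$ and $\rho_1\cup-\rho_2$ safe, or
\item a {\em triple} $\rho_1,\rho_2,\rho_3$ with $\rho_i\cup-\rho_j$ safe for all $i\ne j$.
\end{itemize}

Either one suffices. Choose conflicts $\delta_i$ that extend $\rho_i$ and vanish on $Z$. View $\delta_i$ as a vector over $\{-1,0,1\}$, and let $d_i$ arise from it by multiplying the entries in the domain of $\rho_i$ by $L$. Here $L$ exceeds the $\ell_1$-diameter of the given finite set of vertices. Map the vertex $x$ to the tuple $\sum_ix_id_i$.

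If two vertices differ only in coordinate $i$, their images have the pattern $\pm\delta_i$ and conflict. In general, the pattern of the images of $x$ and $x'$ vanishes on $Z$ and extends ${\rm sign}(x_i'-x_i)\rho_i$ whenever $x_i\ne x_i'$. Nonadjacent vertices of the rook graph differ in both coordinates. The difference of two nonadjacent vertices of the honeycomb has a positive and a negative coordinate. In both cases the pattern extends a safe signing, and the images are distinct and compatible.

Assume now that there is no pair. Borrowing a term from social choice, call a nonempty set $W\subseteq U-Z$ {\em decisive} if the signing $+_W$, which is $+$ throughout $W$, is safe. The set $U-Z$ is decisive by Lemma~\ref{l:basic}(b). No singleton is decisive, because $Z$ is not split.

Suppose that there is only one minimal decisive set $I$. Let $\sigma$ vanish on $Z$ and be mixed on $I$. Obtain $\beta$ from $\sigma$ by changing all zeros outside $Z$ to $+$. Let $W$ and $W'$ be the sets on which $\beta$ is $+$ and $-$, respectively. Neither contains $I$, so neither is decisive. If $\beta$ were compatible, $+_W,+_{W'}$ would be a pair. So $\beta$ is a conflict. Its core lies in $I$, by the last property in Lemma~\ref{l:basic}(a) and the decisiveness of $I$. Hence $\sigma$ is a conflict too. This shows that $Z$ is ordered, a contradiction.

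So there are at least two minimal decisive sets. We find disjoint nonempty sets $W_1,W_2,W_3$, none of them decisive, such that $W_1\cup W_3$ and $W_2\cup W_3$ are decisive. If two distinct minimal decisive sets $I,I'$ intersect, take $I-I'$, $I'-I$ and $I\cap I'$. Otherwise take any two such sets, pick $A\in I$ and $A'\in I'$, and use $I-\{A\}$, $I'-\{A'\}$ and $\{A,A'\}$. The last set is not decisive, since it would be a minimal decisive set that differs from $I$ and meets it.

Put $\rho_1=+_{W_1}$, $\rho_2=+_{W_2}$ and $\rho_3=-(+_{W_3})$. Then $\rho_1\cup-\rho_3$ and $\rho_2\cup-\rho_3$ are safe. Let $\rho=\rho_1\cup-\rho_2$. Both $\rho\cup\rho_3$ and $\rho\cup-\rho_3$ extend safe signings. As $\rho,\rho_3$ is not a pair, $\rho$ is safe. Thus $\rho_1,\rho_2,\rho_3$ is a triple.
\end{proof}

\subsection{Staircases}

Two points $(x,y)$ and $(x',y')$ are {\em inverted} if $(x-x')(y-y')<0$. The {\em staircase graph} has the vertices $(x,y,j)\in\mathbb Z^3$, where we call $j$ the {\em layer}. Two distinct vertices are adjacent if their points are inverted, or if they lie in the same layer and agree in $x$ or in $y$. This is the graph of conflicts for the third set in Example~\ref{ex:hard}.

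\begin{lemma}\label{l:stair}
Avoidance is NP-complete for finite induced subgraphs of the staircase graph.
\end{lemma}

\begin{proof}
We reduce from satisfiability of clauses $\phi_1,\ldots,\phi_l$ over variables $p_1,\ldots,p_n$. For odd $i$ define six points, relative to the origin $(3i,3i)$:
\[
\begin{array}{lll}
a_i^1=(1,0),\quad&m_i^1=(1,2),\quad&b_i^1=(3,2),\\
a_i^0=(2,0),&m_i^0=(2,1),&b_i^0=(3,1).
\end{array}
\]
For even $i$ exchange the two coordinates. The only inversions are between $m_i^1$ and each of $a_i^0,m_i^0,b_i^0$. The point $m_i^v$ shares a coordinate only with $a_i^v$ and $b_i^v$. The only other shared coordinates are among $b_i^0,b_i^1,a_{i+1}^0,a_{i+1}^1$, which lie on one line, and within the two end pairs $a_1^0,a_1^1$ and $b_n^0,b_n^1$.

Layer $0$ contains all the points $m_i^v$, unmarked. For $1\le j\le l$, layer $j$ contains the unmarked points $a_i^v$ with $i>1$ and $b_i^v$ with $i<n$. It also contains the marked point $m_i^v$, unless setting $p_i=v$ satisfies $\phi_j$.

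Let $v_1,\ldots,v_n$ be a satisfying assignment. Choose all $m_i^{v_i}$ in layer $0$. For each $j$ fix $h$ such that $p_h=v_h$ satisfies $\phi_j$. In layer $j$ choose $b_i^{v_i}$ for $i<h$ and $a_i^{v_i}$ for $i>h$. The chosen set is independent. A marked copy of $m_i^{1-v_i}$ has a chosen neighbor in layer $0$. A marked copy of $m_i^{v_i}$ has $i\ne h$, and so it has a chosen neighbor in its own layer. Thus we have a witness.

Conversely, let $K$ be a witness. Put $v_i=1$ if $K$ contains $m_i^1$ in layer $0$, and $v_i=0$ otherwise. In both cases no vertex of $K$ is inverted with $m_i^{v_i}$. Suppose that $\phi_j$ is false under this assignment. Then layer $j$ contains every $m_i^{v_i}$, so for every $i$ the set $K$ contains $a_i^{v_i}$ or $b_i^{v_i}$ in that layer. For $i=1$ it must be $b_1^{v_1}$. Each $b_i^{v_i}$ excludes $a_{i+1}^{v_{i+1}}$, and thereby forces $b_{i+1}^{v_{i+1}}$. But $b_n^{v_n}$ is absent, a contradiction.
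\end{proof}

\begin{theorem}\label{th:t2}
If {\rm(T1)} holds and {\rm(T2)} fails, then $F$ realizes the staircase graph.
\end{theorem}

\begin{proof}
Let the conflicts $\delta$ and $\delta'$ show that the sides $Z$ and $Z'$ of a turn are open, and let $I=J(Z\cap Z')$. By Lemma~\ref{l:meet}, $I$ is the disjoint union of the nonempty sets $I-Z\subseteq Z'$ and $I-Z'\subseteq Z$. Let $\omega$ be $0$ on $Z\cup Z'$ and $1$ elsewhere, and choose $L$ as before. Map $(x,y,j)$ to the tuple $x\delta+y\delta'+Lj\omega$.

Consider two distinct vertices with difference $(\xi,\eta,\zeta)$. The pattern of their images vanishes on $Z\cap Z'$. It has the sign of $\xi$ on $I-Z$ and the sign of $\eta$ on $I-Z'$. So if $\xi\eta\ne0$, the images conflict exactly when the points are inverted.

If $\eta=0$, the pattern vanishes on $Z$. When $\zeta\ne0$ it is uniform on $J(Z)$, and hence compatible. When $\zeta=0$ it is the conflict $\pm\delta$. The case $\xi=0$ is symmetric. In all cases the images are distinct.
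\end{proof}

Theorems~\ref{th:t1} and~\ref{th:t2}, with Lemmas~\ref{l:rook} and~\ref{l:stair}, give the co-NP-completeness in Theorem~\ref{th:main}. They also settle two problems for which no unconstrained attribute is needed. The second is the problem of \cite[Theorem 1]{CM02} for a single clause, with the clause made part of the input.

\begin{corollary}
Fix a finite set $F$ of ODs. Consider finding a repair of minimum weight, and deciding whether a disjunction of ground literals, given in the input, holds in all repairs. If $F$ is tame, both problems are in PTIME, and so is computing the least and the greatest value, over all repairs, of {\tt COUNT} or {\tt SUM} on a selection. Otherwise the first problem is NP-hard and the second is co-NP-complete.
\end{corollary}

\begin{proof}
The aggregates and their negatives are total weights, so Theorem~\ref{th:alg} applies. A disjunction with a literal $\neg R(t)$, where $t\notin r$, holds in all repairs. For any other disjunction, disallow the tuples that occur positively, give weight $-1$ to those that occur negatively, and give weight $0$ to the rest. Some repair falsifies the disjunction iff a lightest solution exists and contains all the negatively occurring tuples. For the lower bounds, give weight $1$ to the marked tuples and $0$ to the others, or take the disjunction of all marked tuples.
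\end{proof}

\subsection{One ordered set}

The following result completes the proof of Theorem~\ref{th:main}.

\begin{theorem}
If some set $Z$ is ordered and $M$ does not occur in $F$, then $D_{F,Q_0}$ is not first-order definable.
\end{theorem}

\begin{proof}
Fix $A\in J(Z)$. Represent a point $(x,y)$ by the tuple with $x$ in $A$, $y$ in the rest of $J(Z)$, and $0$ elsewhere, and record its mark in $M$. Points that differ in both coordinates then conflict iff they are inverted.

For $n\ge1$ and $0\le h\le2n$, take the points $a_h=(2h,2h+7)$ and $b_h=(2h+7,2h)$. Mark those with odd $h$. The conflicts are exactly the pairs $a_h,b_j$ with $|h-j|\le3$.

If a witness contains $a_h$ with $h<2n$, it must contain $b_{h+4}$, the only available neighbor of $a_{h+1}$. If it contains $a_h$ with $h>0$, it must contain $b_{h-4}$. The same holds with $a$ and $b$ exchanged. A witness is nonempty, so its existence implies that $4$ divides $2n$. Conversely, for even $n$ the points $a_0,b_4,a_8,\ldots$ form a witness. So the instance belongs to $D_{F,Q_0}$ iff $n$ is odd.

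These instances, with the order on their values and any fixed finite set of constants, are uniformly first-order interpretable in linear orders with $n+1$ elements. Quantifiers over the rationals can be replaced by quantifiers over the active domain, and the parity of a finite linear order is not first-order definable (see \cite{Lib04} for both facts). Hence $D_{F,Q_0}$ is not first-order definable.
\end{proof}

\end{document}
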